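# Deriving a Minimal *I*-map by Arc Reversals: A Short Proof for the Corrected Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits a question of Matzkevich and Abramson: *which sequences of arc reversals turn a belief network into its minimal I-map relative to a target ordering?* They proposed two methods, each of which sorts a topological ordering into the target ordering. Peña showed that their correctness theorem is false as printed, corrected the choice of the initial ordering, and proved the corrected theorem through a case analysis of active routes. We give a short proof of the corrected theorem, for both methods and for every network and target ordering. It fixes one separation of a moral graph and shows that the relevant parent sets never straddle it. The proof applies to every run that meets two simple conditions, one on the initial ordering and one on the interchanges.

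## 1 INTRODUCTION AND MOTIVATION

One way to fuse several belief networks (BN's) is to make their directed acyclic graphs (DAG's) agree with a common ordering $\alpha$ and then take their union. The union should be sparse, so each input $D$ is replaced by $D_\alpha$, its minimal *I*-map relative to $\alpha$. Matzkevich and Abramson [5] proposed to compute $D_\alpha$ by sorting a topological ordering of $D$ into $\alpha$, reversing an arc whenever its two ends change places. This raises two questions:

- From which topological ordering should the sort start?
- In what sequence should the nodes be interchanged?

The main theorem of [5] (Theorem 4) asserts that their METHOD A returns $D_\alpha$, and their Corollary 2 asserts the same of METHOD B. Only a sketch of a proof is given. Peña [7] found that both assertions fail, because the construction of the initial ordering leaves a choice open and some choices are wrong. He specified the choice and proved that both methods then return $D_\alpha$. This corrected statement is the one that can be proved, and we prove it in full.

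To our knowledge, the only complete earlier proofs are those of [7] and of its extension to chain graphs [8]. They keep the plan of [5], which is to show that $D_\alpha$ is an *I*-map of every intermediate graph. That plan requires turning each active route through a newly added arc into an active route of $D_\alpha$, and it leads to a second induction and to nested cases.

We never examine an active route of an intermediate graph. We fix a node $v$ and a set $B$ that separates it from its other predecessors in $\alpha$. The moralization criterion [4] splits the *input* graph into two sides of $B$. An arc reversal merges two families that share a node, and one paragraph shows that such a merger cannot join the two sides. Hence $v$ ends with no parents outside $B$. The same argument serves both methods.

Several ingredients are borrowed. The methods come from [5], and the corrected initial ordering from [7]. Components of an ancestral moral graph are a standard tool for finding minimal separators [11]. The nearest argument in spirit is that of Shachter, Andersen and Poh [10], who keep a sequence of reversals inside a chordal completion of the whole moral graph. Their bound can contain arcs that are not in $D_\alpha$. An analogous ordering problem for Givens rotations is treated in [3]. The contribution here is the invariant of Claim 2, together with the two conditions that it needs.

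## 2 ILLUSTRATIONS

Recall that reversing $x\to y$ gives each of $x$ and $y$ the other parents of both [9]. Two examples show how this can create unneeded arcs.

First, the initial ordering matters. The example is Peña's [7]. Let $D$ be
$$a\to c\leftarrow b\to d\to e,$$
with target ordering $e,a,c,b,d$. Start from $a,b,c,d,e$ and interchange $bc$. This reverses $b\to c$ and adds $a\to b$. Now move $e$ to the front. Its parent set is successively
$$\{d\},\quad\{b\},\quad\{a,c\},\quad\{a\},\quad\emptyset,$$
and the last reversal leaves the arc $e\to a$. But $a$ and $e$ are marginally independent in $D$, so this arc is not in $D_\alpha$.

Second, the sequence of interchanges matters. Let $D$ be
$$w\to x\to y\leftarrow u,$$
with target ordering $u,y,x,w$. Start from $u,w,x,y$ and interchange $xy$, then $wy$, then $wx$. The node $w$ ends with parents $u,y,x$, although its only parent in $D_\alpha$ is $x$.

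## 3 PRELIMINARIES

Let $D$ be a DAG on a finite set $V$. The *family* of a node consists of the node and its parents. Every node counts as its own ancestor and its own descendant. A sequence of the nodes is *consistent* with a DAG if every arc points rightward in it.

For disjoint sets $X,Y,Z$, we write $I(X,Z,Y)$ if $Z$ d-separates $X$ from $Y$ **in the input DAG $D$**. This is true by convention when $Y$ is empty. A DAG is an *I-map* of $D$ if all of its d-separations hold in $D$. The proof of the main theorem uses only the following two textbook facts.

**Theorem 1** [6, 12]: *(a) The relation $I$ obeys these axioms:*

- **Symmetry** $I(X,Z,Y)\Leftrightarrow I(Y,Z,X)$.
- **Decomposition** $I(X,Z,Y\cup W)\Rightarrow I(X,Z,Y)$.
- **Weak union** $I(X,Z,Y\cup W)\Rightarrow I(X,Z\cup W,Y)$.
- **Contraction** $I(X,Z,Y)\ \&\ I(X,Z\cup Y,W)\Rightarrow I(X,Z,Y\cup W)$.

*(b) In any sequence consistent with $D$, the parents of a node d-separate it from the other nodes to its left.*

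**Theorem 2** [4]: *Let $A$ be the set of ancestors of $X\cup Y\cup Z$ in $D$. Let $M$ be the undirected graph on $A$ that joins two nodes whenever both belong to the family of some node of $A$ (the moral graph of $A$). Then $I(X,Z,Y)$ holds if and only if every path of $M$ from $X$ to $Y$ meets $Z$.*

We write $<$ for the target ordering $\alpha$, and $S_\alpha$ for the sequence of nodes in increasing order. The words "left" and "right" refer to positions in a sequence, while "smaller" and "larger" refer to $\alpha$. Put $U(v)=\{u: u<v\}$.

**Definition 1**: *A* shield *of $v$ is a set $B\subseteq U(v)$ such that $I(v,B,U(v)\setminus B)$. The DAG $D_\alpha$ gives each node its minimal shield as its parent set.*

This is the DAG induced by the recursive basis drawn from $D$ relative to $\alpha$. It is the unique minimal *I*-map of $D$ consistent with $\alpha$ [6, 12]. The uniqueness of minimal shields will also follow from our proof.

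## 4 DERIVING DAG'S

The methods maintain a DAG $G$ and a sequence $S$ consistent with it. Initially $G=D$ and $S$ is some sequence $S_\beta$. Let $P(w)$ and $F(w)$ denote the parent set and the family of $w$ in the current $G$.

An *interchange* applies to adjacent elements $xy$ of $S$ with $x>y$, and replaces them by $yx$. If $x\to y$ is not an arc, $G$ is unchanged. If it is an arc, it is reversed: with $Q=(P(x)\cup P(y))\setminus\{x\}$, we set
$$P(y)\leftarrow Q,\qquad P(x)\leftarrow Q\cup\{y\}.$$
All of $Q$ lies to the left of the pair, so $S$ stays consistent with $G$, and $G$ stays acyclic.

A *run* is a sequence of interchanges that leads from $S_\beta$ to $S_\alpha$. Its *output* is the final $G$. Each interchange removes one inversion, so a run has at most $\binom{|V|}{2}$ steps.

**CONSTRUCTING $S_\beta$** (as corrected in [7])

1. Begin with an empty sequence and a copy $D'$ of $D$.
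2. Until $D'$ is empty, select the **largest** barren (childless) node of $D'$, delete it from $D'$, and place it at the left end of the sequence.

**METHOD A**

Until $S=S_\alpha$, take the left-most node that is smaller than its left neighbor. Move it leftward by interchanges as far as possible.

**METHOD B**

Until $S=S_\alpha$, take the left-most node that is larger than its right neighbor. Move it rightward by interchanges as far as possible.

The original construction [5] selects an *arbitrary* barren node, and then percolates it rightward until it meets a child or a larger node. In the first example of Section 2, selecting $e,d,c,b,a$ in turn gives $S_\beta=a,b,c,d,e$. Both methods then perform exactly the faulty run shown there, which refutes the theorem as printed.

The corrected construction needs no percolation. Suppose that $y$ is selected immediately after $z$. Either $z$ is a child of $y$, or $y$ was already barren when $z$ was selected, in which case $y<z$. In both cases $y$ would stop at once.

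The proof uses only two properties of a run.

**Definition 2**: *A run is* regular *if $S_\beta$ is consistent with $D$ and the following conditions hold.*

- **(C1)** *Whenever $x$ is to the left of $y$ in $S_\beta$, some descendant $z$ of $x$ in $D$ satisfies $z\le y$.*
- **(C2)** *Whenever $xy$ is about to be interchanged, $x$ is the largest of the nodes to the left of $y$.*

Neither condition can be dropped. The first run of Section 2 violates only (C1), and the second violates only (C2).

## 5 PROOF OF CORRECTNESS

We show that each final parent set is a shield, and that it lies inside every shield. The first half is the familiar soundness of arc reversal, which we include for completeness.

**Claim 1**: *In the output of any run from a sequence consistent with $D$, the set $P(v)$ is a shield of $v$ for every $v$.*

**Proof:** Let $L(w)$ be the set of nodes to the left of $w$ in $S$. We show that
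$$I\big(w,\,P(w),\,L(w)\setminus P(w)\big)\tag{1}$$
holds for all $w$ at all times. When $S=S_\alpha$, this is the claim.

Initially, (1) is Theorem 1(b). An interchange of $xy$ affects it only for $x$ and $y$. Write $L$ for $L(x)$ before the interchange. We use symmetry without mention.

If $x\to y$ is an arc, weak union turns (1) for $x$ and $y$ into $I(x,Q,L\setminus Q)$ and $I(y,Q\cup\{x\},L\setminus Q)$. Contraction gives $I(\{x,y\},Q,L\setminus Q)$. Decomposition and weak union now give $I(y,Q,L\setminus Q)$ and $I(x,Q\cup\{y\},L\setminus Q)$, which are the new instances of (1).

If $x\to y$ is not an arc, then $P(y)\subseteq L$. From (1) for $y$ we get $I(y,P(y),L\setminus P(y))$ by decomposition, and $I(x,L,y)$ by weak union. Contracting (1) for $x$ with the latter gives $I(x,P(x),(L\cup\{y\})\setminus P(x))$. ∎

**Claim 2**: *In the output of a regular run, $P(v)\subseteq B$ for every node $v$ and every shield $B$ of $v$.*

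**Proof:** Let $W=U(v)\cup\{v\}$, and let $M$ be the moral graph of the ancestors of $W$ in $D$. Let $C$ be the connected component of $v$ in $M$ after $B$ is deleted. Since $B$ is a shield, Theorem 2 gives
$$C\cap U(v)=\emptyset.\tag{2}$$
The sets $B$, $C$ and $W$ stay fixed throughout.

Call a set of nodes *one-sided* if it is contained in $C\cup B$ or is disjoint from $C$. Subsets of one-sided sets are one-sided. Call a node *live* if it belongs to $W$ or currently stands to the left of a member of $W$. We prove the following invariant:

> *The family of every live node is one-sided.*

At the start, (C1) makes every live node an ancestor of $W$. Its family is therefore a clique of $M$, and a clique that meets $C$ lies in $C\cup B$.

Now consider an interchange of $xy$. Since $y<x$, if $x\in W$ then $y\in W$. It follows that the interchange makes no new node live, and that just before it $x$ and $y$ are either both live or both not live. So there is nothing to check unless both are live and $x\to y$ is reversed. In that event the two new families are subsets of
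$$K=F(x)\cup F(y),$$
where the old families $F(x)$ and $F(y)$ are one-sided and both contain $x$. It suffices to show that $K$ is one-sided.

- If $x\in C$, both old families meet $C$. So both lie in $C\cup B$, and so does $K$.
- If $x\notin C\cup B$, neither old family lies in $C\cup B$. So both miss $C$, and so does $K$.
- If $x\in B$, then $x<v$. By (C2), $x$ is the largest node of $K$. So $K\subseteq U(v)$, and $K$ misses $C$ by (2).

This proves the invariant. At the end of the run, $v$ is live and its family meets $C$ at $v$, so $P(v)\subseteq C\cup B$. Also $P(v)\subseteq U(v)$, because $S=S_\alpha$. By (2), $P(v)\subseteq B$. ∎

**Theorem 3**: *For every DAG $D$ and every target ordering $\alpha$, the output of every regular run is $D_\alpha$. In particular, METHOD A and METHOD B both return $D_\alpha$ when started from the corrected $S_\beta$.*

**Proof:** By Claims 1 and 2, the final $P(v)$ is a shield of $v$ that is contained in every shield of $v$. It is therefore the unique minimal shield, and the output is $D_\alpha$. It remains to check that the two methods perform regular runs.

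The corrected $S_\beta$ is consistent with $D$, since a node is selected only after all its children. If $x$ is to the left of $y$, then $x$ was still in $D'$ when $y$ was selected. Following arcs of $D'$ from $x$ leads to a barren node $z$, and $z\le y$ by the choice of $y$. This is (C1).

In METHOD A, the nodes to the left of the moving node are always in increasing order, so its left neighbor is the largest of them. In METHOD B, the moving node starts out larger than everything to its left, and it passes only smaller nodes. Both methods thus satisfy (C2). ∎

The theorem also covers every run of the original, uncorrected methods whose $S_\beta$ happens to satisfy (C1). This includes the situation described in [5], in which a node is interchanged only with its descendants in $D$. Indeed, if $x$ is to the left of $y$ in $S_\beta$, then either $x<y$ and we take $z=x$, or the pair must be interchanged and we take $z=y$.

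Claim 2 also yields Meek's conjecture, which was first proved by Chickering [2]. The route from minimal *I*-maps to the conjecture is Peña's [8]. An arc $x\to y$ is *covered* if $P(y)=P(x)\cup\{x\}$. Reversing a covered arc leaves the d-separations unchanged [1].

**Corollary 1**: *If a DAG $H$ is an I-map of $D$, then arc additions and covered arc reversals transform $D$ into $H$, through DAG's of which $H$ is always an I-map.*

**Proof:** Choose $\alpha$ consistent with $H$, and perform a regular run. Each of its reversals amounts to adding arcs until $x\to y$ is covered, and then reversing that arc. Every graph along the way is consistent with the current sequence, and so is acyclic.

By Theorem 1(b) applied to $H$, and because $H$ is an *I*-map of $D$, the parents of $v$ in $H$ form a shield of $v$. By Claim 2, the output is a subgraph of $H$. Add the missing arcs. No operation creates a d-separation, so the d-separations of the final graph $H$ hold in every earlier graph. ∎

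## 6 SUMMARY

The theorem of [5] fails when the initial ordering is built from arbitrary barren nodes, and holds after Peña's correction. We proved the corrected theorem from two conditions, which answer the two opening questions:

- Start from a topological ordering in which a node precedes $y$ only if it is an ancestor of some node no larger than $y$.
- Move a node rightward past a smaller neighbor only when it is larger than everything to its left.

The first condition ensures that the live families start out one-sided, and the second keeps them so. Any run that meets both returns the minimal *I*-map relative to the target ordering.
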